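# Minimum Randomized Input Design for Property Identification of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and You found the minimum number of fixed inputs that decide whether an unknown linear system has a given property. This paper determines how far random inputs improve on their results, for noiseless systems whose state can be reset and measured exactly. For every structure defined by linear equations on $[A,B]$, we characterize the optimal error probability with $k$ inputs and prove that online design cannot lower it. In particular, deciding a sparsity pattern with probability one takes exactly as many inputs as the minimum rank of its pattern of prescribed zeros. We then construct structures of arbitrarily large state dimension $n$ for which 44 inputs achieve error at most $1/3$, whereas error zero requires at least $n/2-3$ inputs. For such structures $n$ inputs always suffice, so this gap has the largest possible order. Finally, for $n\ge2$ and $m\ge1$ controls, stabilizability and controllability take $n+1$ random offline inputs instead of $n+m$, and $n$ offline inputs are no better than guessing. At error zero, online design saves one more input for controllability and none for stabilizability.

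## 1 Introduction

Deciding a property of a system may need less data than identifying the system. Kang and You (2022) made this precise for *property identification* (ID) of a linear system with $n$ states and $m$ controls. They showed that a fixed list of inputs decides a property if and only if its span contains a certain minimum subspace. For stabilizability, and for controllability with $n\ge2$, this subspace is all of $\mathbb R^{n+m}$. For a sparsity pattern, one input is needed for each column of $[A,B]$ that contains a prescribed zero.

Their lower bounds choose a difficult system after the inputs are known. An actual plant is fixed before the experiment, so the designer can draw the inputs at random. This raises two questions. How many inputs does randomization save? And does it matter whether the answer must be correct with probability one or only with high probability?

Our main result answers the first question for every structure defined by linear equations. The optimal error with $k$ inputs depends only on the matrices of rank at most $k$ in the span of these equations. The matching lower bound covers all randomized designs, including those that choose each input from earlier feedback.

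We then obtain explicit numbers. The table gives the minimum number of inputs for an answer that is correct with probability one. Its first two rows assume $n\ge2$ and $m\ge1$, and $\operatorname{mr}(Z)$ is the least rank of a real matrix whose nonzero entries are exactly those in $Z$.

| Property | Fixed inputs (Kang and You) | Random, offline | Random, online |
|---|---|---|---|
| Stabilizability | $n+m$ | $n+1$ | $n+1$ |
| Controllability | $n+m$ | $n+1$ | $n$ |
| Zeros at positions $Z$ | number of columns meeting $Z$ | $\operatorname{mr}(Z)$ | $\operatorname{mr}(Z)$ |

On the second question, property ID differs from model identification. In a linearly parametrized family, either no $k$ inputs identify the model or almost all do (Otto, 2023), and Boullé et al. (2026) extend this zero–one law to analytic systems. We construct structures whose optimal error lies between two exponentials in $k$ for all $k\le n/2-4$. A constant number of inputs is then reliable, but probability one costs linearly many. The construction uses curves on K3 surfaces.

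Related work in control treats the informativity of given data (van Waarde et al., 2020) and the shortest experiments for identification or stabilization (van Waarde, 2021; Camlibel et al., 2024; Shakouri et al., 2025; Peregudin and Dinh, 2026). The closest work on random tests is by Sun et al. (2021). They test symmetry and diagonality with $O(1)$ matrix–vector products, in the manner of Freivalds (1979), and prove a lower bound for rank by slightly perturbing a random matrix. We also use such perturbations. Amsel et al. (2024) and Musco and Ramesh (2026) study recovery and approximation with a given sparsity pattern, whereas we decide whether the pattern holds. Our reduction to offline tests is a real analogue of a theorem of Ben-Sasson et al. (2005) on linear properties over finite fields. Minimum rank is known to govern nondeterministic quantum communication (de Wolf, 2003). To our knowledge, it has not been linked to input design.

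Section 2 formulates the problem, and Section 3 derives the optimal error. Section 4 proves the entries of the table. Section 5 gives the construction, and Section 6 concludes. Two longer proofs are in the appendices.

## 2 Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
with unknown $\Theta=[A,B]$. An *input* is a vector $z=[x',u']'$ consisting of an initial state and a control, and its *feedback* is $y=\Theta z$. A property $\mathcal P$ is given by a nonempty proper set $\Sigma_{\mathcal P}$ of systems. The effect of randomization depends strongly on the property.

**Example 1 (Decoupling).** For $n\ge2$, deciding whether $A$ is diagonal takes $n$ fixed inputs. Instead, let $D=\operatorname{diag}(1,\dots,n)$, draw a Gaussian vector $g$, and apply the states $g$ and $Dg$ with zero control. The feedback determines $(DA-AD)g$. This vector is zero if $A$ is diagonal, and almost surely nonzero otherwise.

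**Example 2 (Cascade).** Deciding whether $A$ is lower triangular takes $n-1$ fixed inputs. We shall see that no randomized design with fewer inputs is correct with probability one.

### 2.1 Randomized designs

**Definition 1.** An *online design* with $k$ inputs draws a random seed $\omega$ and chooses each $z_j$ as a Borel function of $(\omega,y_1,\dots,y_{j-1})$. It then accepts or rejects according to a Borel function of $(\omega,y_1,\dots,y_k)$. The design is *offline* if its inputs depend only on $\omega$. Its *error* is the larger of
$$e_{\rm rej}=\sup_{\Theta\in\Sigma_{\mathcal P}}\Pr(\text{reject}),\qquad e_{\rm acc}=\sup_{\Theta\notin\Sigma_{\mathcal P}}\Pr(\text{accept}).$$
The infimum of the error over all online designs with $k$ inputs is denoted by $\operatorname{err}_k$.

The probabilities are over the seed only. Thus error zero means that *every* system is classified correctly with probability one. Guessing has error $1/2$.

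### 2.2 Affine structures

Write $\langle M,N\rangle=\operatorname{tr}(M'N)$. An *affine structure* is a property of the form
$$\Sigma_{\mathcal P}=\{\Theta:\langle H_i,\Theta\rangle=s_i,\ i=1,\dots,\ell\}=\Theta_0+\mathcal H^\perp,\tag{1}$$
where $\mathcal H=\operatorname{span}\{H_1,\dots,H_\ell\}$. Sparsity patterns, symmetries and linear conservation laws are of this form. By Theorem 4 of Kang and You (2022), the minimum number of fixed inputs is the dimension of the sum of the row spaces of the $H_i$.

## 3 Design of minimum randomized inputs for affine structures

### 3.1 The optimal error via low-rank constraints

Let $\mathcal H_k=\{M\in\mathcal H:\operatorname{rank}M\le k\}$. For Borel probability measures $\mu$ on $\mathcal H_k$, define
$$\beta(\mu)=\sup_{\Delta\notin\mathcal H^\perp}\mu\{M:\langle M,\Delta\rangle=0\},\qquad \beta_k=\inf_\mu\beta(\mu).\tag{2}$$
That is, $\beta(\mu)$ is the supremum of the masses that $\mu$ gives to hyperplanes of $\mathcal H$.

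**Theorem 1.** *Let $\mathcal P$ be an affine structure.*

(a) *Every online design with $k$ inputs satisfies $e_{\rm acc}\ge(1-e_{\rm rej})\beta_k$.*

(b) *For every $\mu$ on $\mathcal H_k$ and $\alpha\in[0,1]$, some offline design with $k$ inputs has $e_{\rm rej}=\alpha$ and $e_{\rm acc}=(1-\alpha)\beta(\mu)$.*

*Consequently,*
$$\operatorname{err}_k=\frac{\beta_k}{1+\beta_k},\tag{3}$$
*and the infimum over offline designs is the same.*

We prove this in Section 3.2. Since $\mathcal H_k$ is a real algebraic set, it has finitely many irreducible components, and these separate three regimes.

**Corollary 1.** *Let $\mathcal P$ be an affine structure.*

(a) *If $\mathcal H_k$ does not span $\mathcal H$, then $\operatorname{err}_k=1/2$.*

(b) *If $\mathcal H_k$ spans $\mathcal H$ but none of its irreducible components does, then $0<\operatorname{err}_k<1/2$.*

(c) *If some irreducible component of $\mathcal H_k$ spans $\mathcal H$, then an offline design with $k$ inputs has error zero. This is always the case for $k=n$.*

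**Proof.** In case (a), $\mathcal H_k$ lies in a hyperplane of $\mathcal H$, so $\beta_k=1$.

In case (b), the uniform measure on a basis of $\mathcal H$ chosen from $\mathcal H_k$ gives $\beta_k<1$. If there are $c$ components, every $\mu$ gives mass at least $1/c$ to one of them. That component lies in a hyperplane, so $\beta_k\ge1/c$.

In case (c), let the spanning component have dimension $d$. It contains a smooth $d$-dimensional manifold, and its proper algebraic subsets have dimension less than $d$ (Bochnak et al., 1998, Chapter 2). A probability measure with a density on this manifold therefore gives every hyperplane mass zero. Apply Theorem 1(b) with $\alpha=0$. Finally, $\mathcal H_n=\mathcal H$ is irreducible. ∎

### 3.2 Proof of Theorem 1

(b) With probability $\alpha$, reject at once. Otherwise draw $M$ from $\mu$, factor it as $M=\sum_{j=1}^k w_jz_j'$, and apply the inputs $z_j$. Accept if and only if
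$$\sum_{j=1}^k w_j'y_j=\langle M,\Theta_0\rangle.\tag{4}$$
The left side is $\langle M,\Theta\rangle$, so (4) says that $\langle M,\Theta-\Theta_0\rangle=0$. Both error probabilities follow.

(a) Subtracting $\Theta_0z_j$ from the feedback, we may assume $\Theta_0=0$. We may also assume $e_{\rm rej}<1$. Let $G$ be a standard Gaussian element of $\mathcal H^\perp$, independent of the seed, and fix $\Delta\notin\mathcal H^\perp$. Write $P_\varepsilon$ for the joint law of the seed and the feedback when $\Theta=G+\varepsilon\Delta$. Then
$$P_0(\text{accept})\ge1-e_{\rm rej},\qquad P_\varepsilon(\text{accept})\le e_{\rm acc}\quad(\varepsilon\ne0).\tag{5}$$

List the $nk$ coordinates of the feedback in order as $\eta_i=\langle E_i,\Theta\rangle$. Each $E_i$ has the form $e_lz_j'$ and is determined by the *past* $(\omega,\eta_1,\dots,\eta_{i-1})$. Put
$$\mathcal H_*=\mathcal H\cap\operatorname{span}\{E_1,\dots,E_{nk}\}.$$
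This random subspace is contained in $\mathcal H_k$. We claim that
$$e_{\rm acc}\ge P_0(\text{accept and }\Delta\perp\mathcal H_*).\tag{6}$$

Let $\pi$ be the orthogonal projection onto $\mathcal H^\perp$. Define
$$N_i=E_i-\sum_{j<i}c_{ij}E_j,\qquad R_i=\pi N_i,\qquad d_i=\langle N_i,\Delta\rangle,$$
where the $c_{ij}$ are the coefficients of least norm that make $R_i$ orthogonal to $\pi E_1,\dots,\pi E_{i-1}$. These quantities are Borel functions of the past, and the functions do not depend on $\varepsilon$. Moreover,
$$\xi_i:=\eta_i-\sum_{j<i}c_{ij}\eta_j=\langle R_i,G\rangle+\varepsilon d_i.$$

Given the past, the component of $G$ orthogonal to $\pi E_1,\dots,\pi E_{i-1}$ is still standard Gaussian. This follows by induction, because step $i$ reveals only the coordinate of $G$ along $R_i$. Hence the conditional law of $\xi_i$ under $P_\varepsilon$ is $\mathcal N(\varepsilon d_i,\|R_i\|^2)$.

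Call step $i$ *regular* if $R_i\ne0$ or $d_i=0$. This is decided by the past. At a regular step, the conditional laws under $P_\varepsilon$ and $P_0$ are either the same point mass or Gaussians of the same positive variance. Multiplying their density ratios shows that, for every event $F$ on which all steps are regular,
$$P_\varepsilon(F)=\int_F\ \prod_{i:R_i\neq0}\exp\left(\frac{2\varepsilon d_i\xi_i-\varepsilon^2d_i^2}{2\|R_i\|^2}\right)dP_0 .$$
The integrand tends to $1$ pointwise as $\varepsilon\to0$. Fatou's lemma gives $\liminf_{\varepsilon\to0}P_\varepsilon(F)\ge P_0(F)$.

If $R_i=0$, then $N_i\in\mathcal H_*$. So all steps are regular whenever $\Delta\perp\mathcal H_*$. Together with (5), this proves (6).

Now run the design under $P_0$ conditioned on acceptance, and draw a standard Gaussian element of $\mathcal H_*$. Its law $\mu$ is a measure on $\mathcal H_k$ that does not depend on $\Delta$, and
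$$\mu\{M:\langle M,\Delta\rangle=0\}=P_0(\Delta\perp\mathcal H_*\mid\text{accept}).$$
Taking the supremum over $\Delta$ in (6) and using (5), we obtain $e_{\rm acc}\ge(1-e_{\rm rej})\beta(\mu)$. This proves (a).

By (a), a design with error $\delta$ satisfies $\delta\ge(1-\delta)\beta_k$. Taking $\alpha=\beta(\mu)/(1+\beta(\mu))$ in (b) gives the matching upper bound in (3). ∎

## 4 Explicit minimum numbers of random inputs

### 4.1 Stabilizability and controllability

These two properties are not affine and need separate arguments.

**Theorem 2.** *Let $n\ge2$ and $m\ge1$, and let $\mathcal P$ be stabilizability or controllability.*

(a) *An offline design with $n+1$ inputs has error zero. For controllability, so does an online design with $n$ inputs.*

(b) *Every offline design with at most $n$ inputs, and every online design with at most $n-1$ inputs, has error at least $1/2$.*

(c) *For stabilizability, no online design with $n$ inputs has error zero.*

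**Proof.** Part (a) rests on a classical lemma of Heymann (1968): if $(A,B)$ is controllable and $Bv\ne0$, then $(A+BK,Bv)$ is controllable for some $K$.

Draw $K\in\mathbb R^{m\times n}$ and $v\in\mathbb R^m$ with independent standard Gaussian entries, and apply the columns of
$$\begin{bmatrix}I&0\\K&v\end{bmatrix}.$$
The feedback is $[A+BK,Bv]$. The reachable subspace of this pair lies in the reachable subspace $\mathcal R$ of $(A,B)$. If $\mathcal R\ne0$, Heymann's lemma applied on $\mathcal R$ gives equality for some $(K,v)$. Equality is witnessed by a nonzero minor that is polynomial in $(K,v)$, so it holds almost surely. If $\mathcal R=0$, it always holds.

Also, $A+BK$ and $A$ induce the same map on $\mathbb R^n/\mathcal R$. Hence, almost surely, the observed pair has $\mathcal P$ if and only if $(A,B)$ does.

For the online design, run the system for $n$ steps from $x_0=0$ with independent Gaussian controls. Accept if $\det[x_1,\dots,x_n]\ne0$. This determinant is a polynomial in the controls, and it vanishes identically if the system is uncontrollable. Otherwise it is nonzero at $u_0=v$, $u_t=Kx_t$ for $t\ge1$, where $(K,v)$ comes from Heymann's lemma.

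Parts (b) and (c) are proved in Appendix A. ∎

For $m\ge2$, random inputs thus decide both properties from data that cannot identify the model.

### 4.2 Sparsity patterns

Let $Z$ be a nonempty set of positions in $[A,B]$, and consider
$$\Sigma_{\mathcal P}=\{\Theta:\Theta_{ij}=0\text{ for all }(i,j)\in Z\}.\tag{7}$$

**Theorem 3.** *For the property (7), the following hold.*

(a) *An offline design with $\operatorname{mr}(Z)$ inputs has error zero.*

(b) *Every online design with fewer inputs has error at least $1/(|Z|+1)$.*

(c) *Every online design with error at most $1/3$ uses at least $\operatorname{mr}(Z)/(1+\log_2|Z|)$ inputs.*

**Proof.** Here $\mathcal H$ consists of the matrices that vanish outside $Z$.

(a) Let $M_0$ have support $Z$ and rank $\operatorname{mr}(Z)$. Put $M=\operatorname{diag}(a)M_0\operatorname{diag}(g)$ with independent standard Gaussian vectors $a$ and $g$. For $\Delta\notin\mathcal H^\perp$,
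$$\langle M,\Delta\rangle=\sum_{(i,j)\in Z}(M_0)_{ij}\Delta_{ij}a_ig_j$$
is a nonzero polynomial in $(a,g)$. The test (4) therefore has error zero.

(b) If $k<\operatorname{mr}(Z)$, every matrix in $\mathcal H_k$ vanishes at some position of $Z$. For any $\mu$, some fixed position is then zero with probability at least $1/|Z|$. Hence $\beta_k\ge1/|Z|$, and (3) applies.

(c) By (3), $\beta_k\le1/2$. Let $t=\lfloor\log_2|Z|\rfloor+1$, and choose $\mu$ with $|Z|\beta(\mu)^t<1$. By a union bound, the supports of $t$ independent samples from $\mu$ cover $Z$ with positive probability. A generic linear combination of such samples has support $Z$ and rank at most $tk$. ∎

**Example 3 (Banded networks).** Consider the property that $a_{ij}=0$ whenever $|i-j|>b$, with $n\ge3b+2$. It takes $n$ fixed inputs. The matrix with entries $\prod_{l=-b}^{b}(j-i-l)$ has the required support and rank at most $2b+2$. Conversely, in any matrix with this support, rows $b+1,\dots,3b+2$ and columns $2b+2,1,\dots,2b+1$ form a nonsingular triangular submatrix. So error zero takes exactly $2b+2$ random inputs. In particular, Example 1 is optimal.

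**Example 4 (Cascade, continued).** In Example 2, $\mathcal H$ consists of strictly upper triangular matrices, padded with zeros in the columns of $B$. Such a matrix of rank at most $k$ has at most $k$ nonzero superdiagonal entries. Thus $\beta_k\ge1-k/(n-1)$. Filling the allowed positions in $k$ randomly chosen columns among $2,\dots,n$ with Gaussian entries attains this bound. Hence
$$\operatorname{err}_k=\frac{n-1-k}{2n-2-k},\qquad 0\le k\le n-1.$$

## 5 Probability one can require linearly many more inputs

For sparsity patterns, Theorem 3 shows that error zero costs at most a logarithmic factor more than error $1/3$. For general affine structures, the factor can be of order $n$. By Corollary 1(c), no larger order is possible.

**Theorem 4.** *Let $r\ge2$ be an integer, $n=4r+6$ and $m=44r+18$. There is an affine structure with*
$$\left(\tfrac78\right)^{\lfloor k/2\rfloor}\le\beta_k\le\left(\tfrac{31}{32}\right)^{\lfloor k/2\rfloor},$$
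*where the lower bound holds for $k\le n/2-4$ and the upper bound for all $k$. In particular, an offline design with 44 inputs has error at most $1/3$, while every online design with error zero uses at least $n/2-3$ inputs.*

We need finitely many low-rank constraints with two features. They must be so redundant that any violation breaks a fixed fraction of them. Yet their only low-rank combinations must be those formed from a few of them.

**Lemma 1.** *For $r\ge2$ and $T=32r+16$, there are complex rank-one matrices $M_1,\dots,M_T$ of size $(2r+3)\times(24r+12)$ whose span $\mathcal M$ has the following properties.*

(a) *$\dim\mathcal M=30r+13$.*

(b) *Every nonzero linear functional on $\mathcal M$ is nonzero on at least $r+1$ of the $M_t$.*

(c) *Every matrix in $\mathcal M$ of rank $\rho\le r-1$ is a combination of at most $\rho$ of the $M_t$.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 4.** Let $\mathcal H$ be the image of $\mathcal M$ under
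$$M\mapsto\begin{bmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{bmatrix},$$
and let $\Sigma_{\mathcal P}=\mathcal H^\perp$. This map doubles rank and produces matrices of size $n\times(n+m)$. Every nonzero real functional on $\mathcal H$ is $\operatorname{Re}\varphi$ for a nonzero complex functional $\varphi$ on $\mathcal M$. Put $j=\lfloor k/2\rfloor$.

For the upper bound, draw $M=\sum_{i=1}^j\zeta_iM_{t_i}$ with independent uniform indices $t_i$ and independent complex Gaussian coefficients $\zeta_i$. Up to a null event, $\operatorname{Re}\varphi(M)=0$ only if all $\varphi(M_{t_i})$ vanish. Since $(r+1)/T\ge1/32$, Lemma 1(b) bounds this probability by $(31/32)^j$.

For the lower bound, $k\le n/2-4$ implies $j\le r-1$. For each set $S$ of $30r+12$ indices, Lemma 1(a) provides a nonzero functional $\varphi_S$ that vanishes on all $M_t$ with $t\in S$. By Lemma 1(c), each element of $\mathcal H_k$ comes from a combination of at most $j$ of the $M_t$. A uniformly random $S$ contains all their indices with probability at least
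$$\left(\frac{29r+13}{32r+16}\right)^j\ge\left(\frac78\right)^j.$$
Averaging over any $\mu$ yields an $S$ with $\mu\{\operatorname{Re}\varphi_S=0\}\ge(7/8)^j$.

The last assertion follows from Theorem 1 and $(31/32)^{22}<1/2$. ∎

## 6 Conclusion and future works

We have characterized the optimal error of randomized property ID for all affine structures. We have also found the exact number of inputs that error zero requires for sparsity patterns and, when $n\ge2$ and $m\ge1$, for stabilizability and controllability. Three matters remain.

- The designs use exact feedback, and the lower bounds use systems arbitrarily close to the boundary of the property. A theory with noise would need a margin.
- Theorem 1 does not cover the inequality constraints and unions that Kang and You also allow.
- Theorem 4 leaves a factor of about two between its lower bound and the general upper bound $n$.

## Appendix A. Proof of Theorem 2(b) and (c)

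We use a special case of a known result on image measures (Alexandrova et al., 1999).

**Lemma 2.** *Let $\xi$ have a density on $\mathbb R^a$, and let $\phi:\mathbb R^a\times\mathbb R\to\mathbb R^c$ be polynomial. If the Jacobian of $\phi(\cdot,0)$ has rank $c$ somewhere, then $\phi(\xi,\varepsilon)\to\phi(\xi,0)$ in total variation as $\varepsilon\to0$.*

**Proof.** Append $a-c$ coordinates of $\xi$ to $\phi$ to obtain maps $\Phi_\varepsilon:\mathbb R^a\to\mathbb R^a$ for which $\det D\Phi_0$ is a nonzero polynomial. Every point outside its null zero set has a ball on which $\Phi_\varepsilon$ is a diffeomorphism for all small $\varepsilon$. For a continuous function compactly supported in such a ball, change of variables shows that its image density is $L^1$-continuous at $\varepsilon=0$. Finite sums of these functions are dense in $L^1$, and taking images does not increase total variation. ∎

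**A family of systems.** Take $B=[b,0]$, so that only the state and the first control matter, and regard inputs as vectors in $\mathbb R^{n+1}$. Let $G\in\mathbb R^{(n-1)\times(n+1)}$, $w\in\mathbb R^{n-1}$ and $g\in\mathbb R^{n+1}$ be independent and standard Gaussian. Set
$$[A,b]=\lambda[I,0]+WG+\varepsilon e_ng',\qquad W=\begin{bmatrix}I_{n-1}\\w'\end{bmatrix}.\tag{8}$$

For $\varepsilon\ne0$, the pair $(A,b)$ has a density and is almost surely controllable.

For $\varepsilon=0$, the subspace $\operatorname{im}W$ is invariant and contains $b$, and the quotient has eigenvalue $\lambda$. Writing $G=[G_x,G_u]$, the restricted pair is $(\lambda I+G_xW,G_u)$, which is almost surely controllable. So the system is uncontrollable, and almost surely it is stabilizable if and only if $|\lambda|<1$.

By Gram–Schmidt, adding inputs if necessary, we may assume that the design applies its full number of inputs and that they are orthonormal. The original feedback is recovered by linearity. Let $x_j$ be the state part of the $j$th input $z_j$. Then
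$$y_j-\lambda x_j=W\gamma_j+\varepsilon e_n\tau_j,\tag{9}$$
where $\gamma_j=Gz_j$ and $\tau_j=g'z_j$. Each $z_j$ is fixed given the past and is orthogonal to the earlier inputs. Hence the $\gamma_j$ and $\tau_j$ are independent standard Gaussians, independent of $w$, even for online designs. Collect them in a matrix $\Xi$ and a vector $\tau$.

**Case I: $n$ offline inputs.** Fix the seed, and draw $\lambda$ uniformly from $(1,2)$. The matrix $X=[x_1,\dots,x_n]$ is fixed and has rank at least $n-1\ge1$. The feedback is
$$\lambda X+W\Xi+\varepsilon e_n\tau'.$$
Choose $v$ with $Xv\ne0$, then $w$ with $[w',-1]Xv\neq0$, and $\Xi$ with kernel spanned by $v$. At this point and $\varepsilon=0$, the derivative in $(w,\Xi)$ is injective on a space of dimension $n^2-1$. Its image is the hyperplane $\{N:[w',-1]Nv=0\}$. The derivative in $\lambda$ is $X$, which lies outside this hyperplane. Thus Lemma 2 applies.

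By dominated convergence over the seed, the acceptance probability is continuous at $\varepsilon=0$. It is at most $e_{\rm acc}$ at $\varepsilon=0$ and at least $1-e_{\rm rej}$ elsewhere. Therefore $e_{\rm acc}+e_{\rm rej}\ge1$.

**Case II: $n-1$ online inputs.** This case adapts the rank argument of Sun et al. (2021). Take $\lambda=1$. By (9), the decision is a function of the seed and of $W\Xi+\varepsilon e_n\tau'$, where $\Xi$ is now square. At invertible $\Xi$, the derivative in $(w,\Xi)$ has full rank $n(n-1)$. We conclude as in Case I, which proves (b).

**Case III: $n$ online inputs for stabilizability.** Suppose that the error is zero. By Fubini's theorem, we can fix a seed whose decision is almost surely correct in both of the following situations:

- $[A,b]$ is standard Gaussian;
- $[A,b]$ is given by (8) with $\varepsilon=0$, for almost every $\lambda\in\mathbb R$.

In the first situation, the system is almost surely stabilizable and $(y_1,\dots,y_n)$ is standard Gaussian. So the set of rejected feedback sequences is Lebesgue null.

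In the second situation, fix $\lambda$. The first $n-1$ vectors in (9) have an almost everywhere positive joint density. So does $(y_1,\dots,y_{n-1})$, because each $x_j$ depends only on earlier feedback and the change of variables preserves Lebesgue measure. Given this prefix, (9) determines $w$ as a rational function of $\lambda$. Consequently
$$y_n=(q,\psi(q,\lambda)),$$
where $q\in\mathbb R^{n-1}$ has a positive conditional density, and $\psi$ is affine in $q$ with coefficients rational in $\lambda$.

Using Fubini's theorem again, fix a prefix for which the set $F\subseteq\mathbb R^n$ of rejected values of $y_n$ is null and, for almost every $(q,\lambda)$,
$$(q,\psi(q,\lambda))\in F\iff|\lambda|\ge1.\tag{10}$$
By (10), $\psi$ depends on $\lambda$. For almost every $q$, the function $\psi(q,\cdot)$ is then rational and nonconstant, so it pulls null sets back to null sets. Almost every section of $F$ is null. Hence $(q,\psi(q,\lambda))\notin F$ almost everywhere, contradicting (10). This proves (c). ∎

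## Appendix B. Proof of Lemma 1

The matrices are evaluation forms at points of a curve. Part (b) is a distance argument for codes on curves, as in Goppa (1981). The link between low-rank multiplication forms and divisors of small degree, used in (c), goes back to Eisenbud et al. (1988).

Besides textbook algebraic geometry, we use two results.

1. For every positive even integer $e$, there is a complex projective K3 surface $S$ with $\operatorname{Pic}S=\mathbb Zh$, where $h$ is ample and $h^2=e$ (see Huybrechts, 2016).
2. Let $L$ be a nef line bundle on a smooth complex projective surface $S$, with $L^2\ge4r+1$. Then every subscheme of length at most $r$ imposes independent conditions on $H^0(K_S+L)$, unless some effective divisor $D$ satisfies $L\cdot D-r\le D^2<L\cdot D/2<r$ (Beltrametti and Sommese, 1991).

**The curve.** Take $h^2=4r+2$ and $L=h$. A nonzero effective divisor is a positive multiple of $h$, so it cannot satisfy $D^2<h\cdot D/2$. As $K_S$ is trivial, subschemes of length at most $r$ impose independent conditions on $H^0(S,h)$. In particular, $h$ is very ample.

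Choose a smooth connected curve $C\in|2h|$, and put $J=h|_C$. Then $J$ has degree $d=8r+4$. Adjunction gives $K_C=J^2$, so $C$ has genus $d+1$. Since $H^0(S,-h)=H^1(S,-h)=0$, we have $H^0(C,J)\cong H^0(S,h)$. Riemann–Roch yields
$$h^0(J)=2r+3,\qquad h^0(J^4)=3d=24r+12,\qquad h^0(J^5)=4d.$$
Moreover, for every effective divisor $E$ on $C$,
$$\deg E\le r\quad\Longrightarrow\quad H^0(J)\to H^0(J|_E)\text{ is surjective}.\tag{11}$$

**The matrices.** Choose $F\in H^0(J^4)$ with simple zeros. Its zero set $\Gamma$ has $4d=T$ points. Trivialize $J$ at these points, and let $\mathcal F\subseteq H^0(J^5)^*$ be the span of the evaluations there. The sections of $J^5$ that vanish on $\Gamma$ form the subspace $F\cdot H^0(J)$. Hence
$$\dim\mathcal F=4d-(2r+3)=30r+13.$$

For $f\in\mathcal F$, let $M_f$ be the matrix of the bilinear form
$$H^0(J)\times H^0(J^4)\to\mathbb C,\qquad(s,\tilde s)\mapsto f(s\tilde s).$$
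The $T$ evaluations give rank-one matrices $M_1,\dots,M_T$, and their span is $\mathcal M=\{M_f:f\in\mathcal F\}$.

**Proof of (c).** Let $M_f$ have rank $\rho\le r-1$. Its left kernel $N\subseteq H^0(J)$ has codimension $\rho$. Let $E$ be the divisor of common zeros of $N$, with multiplicities. Then $\deg E\le\rho$, since otherwise (11), applied to a subdivisor of degree $\rho+1$, would force a larger codimension.

As sections of $J(-E)$, the elements of $N$ have no common zero, so two general ones $s_1,s_2$ have none. Multiplication by them gives an exact sequence
$$0\to J^3(E)\to J^4\oplus J^4\to J^5(-E)\to0.$$
We have $H^1(J^3(E))=0$, because $\deg J^3(E)>2d=\deg K_C$. Therefore
$$H^0(J^5(-E))=s_1H^0(J^4)+s_2H^0(J^4),$$
and $f$ vanishes on this space.

Now let $\sigma\in H^0(J^5)$ vanish on $\Gamma\cap\operatorname{supp}E$. As $F$ has simple zeros, $\sigma/F$ is a section of $J$ that is regular near $E$. By (11), some $s\in H^0(J)$ agrees with it on $E$. Thus $\sigma-Fs\in H^0(J^5(-E))$. Since $Fs$ vanishes on $\Gamma$, we get $f(\sigma)=f(Fs)=0$.

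It follows that $f$ is a combination of the evaluations at $\Gamma\cap\operatorname{supp}E$. There are at most $\rho$ of these.

**Proof of (a).** The argument above with $\rho=0$ shows that $f\mapsto M_f$ is injective. Hence $\dim\mathcal M=\dim\mathcal F$.

**Proof of (b).** A nonzero functional on $\mathcal M$ has the form $M_f\mapsto f(\sigma)$, where $\sigma\in H^0(J^5)$ does not vanish on all of $\Gamma$. Let $E$ be the set of points of $\Gamma$ at which $\sigma\ne0$, so that $\sigma/F\in H^0(J(E))$. If $|E|\le r$, then Riemann–Roch, $K_C=J^2$ and (11) give
$$h^0(J(E))=h^0(J(-E))+|E|=h^0(J).$$
So $\sigma/F$ has no poles, and $\sigma$ vanishes on $\Gamma$. This contradiction shows that $|E|\ge r+1$. ∎
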